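# Algorithms with Logarithmic and Asymptotically Optimal Regret for Constrained Contextual Bandits at Every Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal regret of contextual bandits with finitely many contexts, known costs and a hard budget. Wu, Srikant, Liu and Jiang obtained $O(\log T)$ regret away from certain boundary budgets and $O(\sqrt T)$ regret on them. We first give an algorithm with $O(\log T)$ regret for any number of budget constraints, uniformly in the budgets and with no non-degeneracy assumption. For one budget proportional to the horizon, we then find the exact coefficient of $\log T$, boundary cases included. One algorithm attains it without knowing the context distribution, and no consistent algorithm does better for Bernoulli rewards. On a boundary the coefficient is the value of a two-stage program: some exploration is needed early, while the rest can wait until the fluctuation of the contexts has been seen. In particular, a boundary budget can be strictly easier than the budgets on both sides of it.

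## 1 Introduction

In a constrained contextual bandit, an agent sees a random context, chooses an action, pays its cost and receives a random reward. Spending is capped by a budget, so the value of an action depends on the contexts still to come. General versions of this problem have worst-case regret of order $\sqrt T$, up to logarithmic factors [2, 3].

Wu, Srikant, Liu and Jiang [1] showed that finite contexts and known costs allow much smaller regret. Their main theorem concerns unit costs and a known context distribution. It gives $O(\log T)$ regret for their UCB-ALP algorithm, unless the average budget equals the total probability of the best $m$ contexts for some $m$. In these *boundary cases* the optimal dual price of the budget is not unique, and their bound is $O(\sqrt T)$.

For known rewards, constant regret without non-degeneracy was later proved by Arlotto and Gurvich [4] and Vera and Banerjee [5]; see [6] for unknown arrival probabilities. For unknown rewards, Vera, Banerjee and Gurvich [7] removed the $\sqrt T$ term for one knapsack with accept/reject decisions and distinct reward-to-cost ratios. The contextual results we know for several constraints exclude boundaries. Xu [9] obtains $O(\log^3T)$ regret assuming a unique dual solution with positive prices. Chen et al. [8] and Ben Yahmed [10] obtain logarithmic regret in related models under non-degeneracy. Exact constants in the sense of Lai and Robbins [11] and Graves and Lai [12] were found by Burnetas, Kanavetas and Katehakis [13] for bandits with known costs but no contexts.

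We go beyond these results in two ways. First, our UCB-GLP algorithm solves one linear program (LP) per round and has $O(\log T)$ regret for any number of budgets and all budget values (Theorem 1). Second, we identify the optimal constant throughout the single-budget model of [1], including boundaries, heterogeneous costs and an unknown context distribution (Theorems 2 and 3). For several budgets we obtain the exact constant when the set of optimal prices is a point or is full-dimensional. In the remaining multi-budget cases we only place it between two programs.

We use several existing ideas. The round-by-round comparison with a hindsight LP comes from [5], and optimism from [20]. The scheme of estimating, testing and falling back to a safe algorithm follows [12, 14, 15]. A single late re-optimization appears in [16], and the change-of-measure inequality is taken from [17]. What is new is the two-stage structure of exploration on a boundary, and a controller for which it suffices to verify a small set of LP columns.

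Sections 3 and 4 treat known and unknown rewards at arbitrary budgets. Section 5 gives the optimal constant for unit costs, and Section 6 gives the general result. Complete proofs are in the appendices.

## 2 System Model

Contexts $X_1,\dots,X_T\in\{1,\dots,J\}$ are i.i.d. with probabilities $\pi_j>0$. After seeing $X_t=j$, the agent plays a *pair* $a_t=(j,k)$ with $0\le k\le K$. Pairs with $k\ge1$ are called *arms* and form the set $\mathcal A$. Arm $a$ has a known cost $c_a\in\mathbb R_+^d$ and gives independent rewards from a fixed law on $[0,1]$ with mean $u_a$. The *dummy* pair $(j,0)$ has no cost and no reward. The agent observes only the reward it collects, and knows neither $u$ nor $\pi$.

The total cost must not exceed $B\in\mathbb R_+^d$ on any sample path. The model of [1] has $d=1$. Let $U_\Gamma(T,B)$ be the expected reward of an algorithm $\Gamma$. Let $U^*(T,B)$ be that of the *oracle*, the best algorithm that knows $u$ and $\pi$. The regret is
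$$R_\Gamma(T,B)=U^*(T,B)-U_\Gamma(T,B).$$

In round $t$, the remaining time is $\tau=T-t+1$ and the remaining budget is $b_t$. We write $\hat\pi_t$ for the empirical law of $X_1,\dots,X_{t-1}$ (uniform if $t=1$), and $C_a(t)$ for the number of plays of $a$ up to round $t$. The norms $|\cdot|$ and $\|\cdot\|$ are $\ell_1$ and $\ell_\infty$, and $\mathrm{kl}$ is the Bernoulli divergence.

Sections 5 and 6 take $u\in(0,1)^{\mathcal A}$ and $B=\rho T$ with fixed $\rho\in(0,\infty)^d$. Given $\pi$, $\rho$ and the costs, an algorithm is *consistent* if its regret is $O(T^\gamma)$ for every $\gamma>0$ and all Bernoulli rewards with means in $(0,1)$.

## 3 Approximating the Oracle

### 3.1 Upper Bound: Hindsight Linear Programming

Let $A$ be the matrix with $\nu=J+d$ rows that has a column $(e_j,c_{j,k})$ for each pair and a *slack* column $(0,e_i)$ for each budget. Extend any $v\in[0,1]^{\mathcal A}$ by zero to all columns. For $r\in\mathbb R_+^\nu$, put
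$$V_v(r)=\max\{v\cdot x:Ax=r,\ x\ge0\}=\min\{y\cdot r:\Delta^v(y)\ge0\},\qquad \Delta^v(y)=A^\top y-v .$$
We write $y=(\alpha,\lambda)$, where $\lambda\in\mathbb R^d$ holds the budget prices. Dual feasibility forces $y\ge0$, so the minimum is attained at a vertex. For $x\ge0$ define
$$D_v(x)=V_v(Ax)-v\cdot x=\min\{\Delta^v(y)\cdot x:\Delta^v(y)\ge0\}.$$
This function is nondecreasing and positively homogeneous in $x$.

For a set $S$ of columns, let $Y_v[S]$ be the set of dual feasible $y$ with $\Delta^v_a(y)=0$ on $S$. Call $S$ *$v$-tight* if $Y_v[S]\neq\emptyset$, or equivalently if $D_v(\mathbf 1_S)=0$. A feasible $x$ is optimal exactly when its support is $v$-tight. For $r>0$, let $S_v(r)$ be the union of the supports of the optimal solutions. We omit $v$ from $V,\Delta,D,Y$ and "tight" when $v=u$.

We use two standard facts [18, Section 7.9 and Theorem 10.5].

**(P1) Strict complementarity.** For $r>0$, the dual optimal set is the polytope $Y_v[S_v(r)]$. It contains a point $y^\circ$ with $\Delta^v_a(y^\circ)>0$ for all $a\notin S_v(r)$.

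**(P2) Sensitivity.** There is $\kappa\ge1$, depending only on $A$, with the following property for all $v,r,r'$. For every optimal $x$ at $r$, some optimal $x'$ at $r'$ satisfies $|x-x'|\le\kappa|r-r'|$.

Such a $\kappa$ can be computed from the costs. We enlarge it so that also $|Ax|\le\kappa|x|$ for all $x$.

Let $N$ be the vector of context counts over the horizon. Let $z$ list the final play counts and the leftover budgets, so that $Az=(N,B)$ and $U_\Gamma=\mathbb E[u\cdot z]$. Since $u\cdot z\le V(N,B)$ for every algorithm, including the oracle, we obtain the following bound.

**Lemma 1.** $R_\Gamma\le\widehat R_\Gamma:=\mathbb E V(N,B)-U_\Gamma=\mathbb E D(z)$.

### 3.2 Gap Linear Programming

Gap Linear Programming (GLP) keeps only those entries of an LP solution that lie above a large multiplicative gap. Let $\zeta=1/(4\nu\kappa^2)$.

**GLP Algorithm** (round $t$, reward vector $w$):

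1. Find a basic optimal solution $x$ for $V_w(\tau\hat\pi_t,b_t)$.
2. Put $\theta_i=\tau\zeta^i\min_j\hat\pi_{t,j}/(K+1)$. Take the least $i\in\{0,\dots,\nu\}$ such that no entry of $x$ lies in $(\theta_{i+1},\theta_i)$. Set $I_t=\{a:x_a\ge\max(\theta_i,1)\}$.
3. Observe $X_t$ and play its least-played arm in $I_t$. If it has none, play the dummy.

The index $i$ exists because $x$ has at most $\nu$ nonzero entries. Every arm in $I_t$ is affordable because $x_a\ge1$. The next lemma is a version of the known constant-regret bounds [4, 5, 6].

**Lemma 2.** There is $C_0$, depending only on $\pi$ and $A$, such that GLP with $w=u$ has $\widehat R\le C_0$ for all $T$ and $B$. Hence $\widehat R_\Gamma\le R_\Gamma+C_0$ for every algorithm $\Gamma$.

## 4 UCB-GLP Algorithm for Arbitrary Budgets

UCB-GLP runs GLP with $w=\hat u(t)$, where
$$\hat u_a(t)=\min\Big\{1,\ \bar u_a(t)+\sqrt{\log T/C_a(t-1)}\Big\}.$$
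Here $\bar u_a(t)$ is the empirical mean, and $\hat u_a(t)=1$ for an unplayed arm. Let $\delta>0$ be the least value of $D(\mathbf 1_S)$ over the sets $S$ that are not tight, or $1$ if there are none.

**Theorem 1.** For every $d$, every $u\in[0,1]^{\mathcal A}$, every $T\ge2$ and every $B\in\mathbb R^d_+$,
$$R_{\rm UCB\text{-}GLP}\le\widehat R_{\rm UCB\text{-}GLP}\le\kappa^2K\Big(1+\frac{4\nu^2\log T}{\delta^2}\Big)\sum_{j=1}^J\frac1{\pi_j}+2JK+C_0 .$$

***Sketch of Proof:*** When $I_t$ is tight, the agent's move almost always extends to an optimal hindsight solution and so loses nothing. When $I_t$ is not tight, optimism forces it to contain an arm played only $O(\log T)$ times. See Appendix B.

## 5 Optimal Regret in Unit-Cost Systems

Consider the setting of the main theorem of [1]: $d=1$, $c_a=1$ for all arms, and $\rho\in(0,1)$. Each context has a unique best action $k_j^*$ with mean $u_j^*$, and $u_1^*>\dots>u_J^*$. Let $q_m=\pi_1+\dots+\pi_m$ and $q_0=0$. Define
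$$\Delta^{(m)}_{j,k}=u^*_{\min(j,m)}-u_{j,k},\qquad \eta^{(m)}_{j,k}=\frac{1}{\mathrm{kl}(u_{j,k},u^*_{\min(j,m)})},\qquad \Theta_m=\sum_{a\in\mathcal A}\Delta_a^{(m)}\eta_a^{(m)},$$
with $\eta^{(m)}_a=0$ when $\Delta^{(m)}_a=0$.

**Theorem 2.** Define $\Theta$ as follows.

1) (Non-boundary cases) If $q_{m-1}<\rho<q_m$, then $\Theta=\Theta_m$.

2) (Boundary cases) If $\rho=q_m$, then
$$\Theta=\frac12\,\Theta_m+\frac12\sum_{a\in\mathcal A}\Delta_a^{(m+1)}\max\Big\{\eta_a^{(m)},\ \frac12\,\eta_a^{(m+1)}\Big\}.$$

The algorithm of Section 6.2 has regret at most $(\Theta+o(1))\log T$. For Bernoulli rewards, every consistent algorithm has regret at least $(\Theta-o(1))\log T$, even if it knows $\pi$.

For example, take $J=3$, $K=1$ and $u=(0.8,0.5,0.3)$. The constant is about $2.20$ just below $\rho=q_1$ and $2.43$ just above it. At $\rho=q_1$ it is about $1.71$.

**Key Insights from the Boundary Cases:** At $\rho=q_m$, the best $m$ contexts exceed the budget or fall short of it by about $\sqrt T$. Each outcome has limiting probability $1/2$, and the hindsight price is $u_m^*$ or $u_{m+1}^*$ accordingly. In both cases the agent must verify that no other arm beats $u_m^*$, which takes $\eta^{(m)}\log T$ plays. Only in the second case must it also find the best use for the surplus. A mistake there costs about $\sqrt T$, so it needs only $\log\sqrt T$ units of information. This explains the inner factor $1/2$.

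## 6 Bandits with Heterogeneous Costs and Multiple Budgets

We now allow arbitrary costs, any $d$, and ties among the rewards.

### 6.1 The Two-Stage Program

Let $r_0=(\pi,\rho)$, $S_0=S_u(r_0)$ and $Y_0=Y[S_0]$. Let $\Lambda=\{\lambda:(\alpha,\lambda)\in Y_0\}$ be the set of optimal prices.

For $g\in\mathbb R^J$ with $\sum_jg_j=0$, let $S(g)$ be the set of columns $a$ such that $\Delta_a(y)=0$ at every minimizer $y$ of $\alpha\cdot g$ over $Y_0$. Dual vertices outside $Y_0$ remain suboptimal near $r_0$. Hence, for every distribution $p$ close to $\pi$,
$$S_u(p,\rho)=S(p-\pi)\supseteq S_0. \tag{1}$$
Let $G$ be centered Gaussian with covariance $\mathrm{diag}(\pi)-\pi\pi^\top$. Put $p_S=\mathbb P\{S(G)=S\}$ and $\mathcal S=\{S:p_S>0\}$. For $S\in\mathcal S\cup\{S_0\}$ define
$$\begin{aligned}
\mathrm{Alt}(S)&=\{v\in(0,1)^{\mathcal A}: v=u\text{ on }S,\ S\text{ is not }v\text{-tight}\},\\
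\mathcal N(S)&=\Big\{\eta\in\mathbb R_+^{\mathcal A}:\sum_a\eta_a\,\mathrm{kl}(u_a,v_a)\ge1\text{ for all }v\in\mathrm{Alt}(S)\Big\},\\
\Psi_S(\eta)&=\max_{y\in Y[S]}\sum_{a\in\mathcal A}\eta_a\Delta_a(y).
\end{aligned}$$
Thus $\mathcal N(S)$ holds the exploration rates that suffice to verify $S$, and $\Psi_S$ prices them. The two-stage program is
$$\Theta=\inf\Big\{\sum_{S\in\mathcal S}p_S\Psi_S(\eta^S):\ \eta\in\mathcal N(S_0),\ \ \eta^S\ge\eta\text{ and }2\eta^S\in\mathcal N(S)\text{ for all }S\in\mathcal S\Big\}. \tag{2}$$
Let $\Theta_-\le\Theta$ be its value when $\eta$ may also depend on $S$.

Both values are finite. With $y^\circ$ from (P1), every $v\in\mathrm{Alt}(S)$ has $v_a-u_a>\Delta_a(y^\circ)$ for some arm $a\notin S$. By Pinsker's inequality, all sufficiently large $\eta$ lie in $\mathcal N(S)$.

### 6.2 Two-Stage Certification Algorithm

Set
$$T_0=\lceil\sqrt{\log T}\rceil,\quad\epsilon=(\log T)^{-1/8},\quad L=\lceil\log^2T\rceil,\quad H=\lceil\log^3T\rceil,\quad\tau_1=\lceil\sqrt T\log T\rceil .$$
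To *fall back* means to restart UCB-GLP with the remaining time and budget. This decision is always taken before the current context is seen. The agent falls back at once if $T$ is too small for the stages below to fit. It also falls back if some arm is unaffordable at the start of a pilot or test round.

**Algorithm TSC**

1. *Pilot.* For $T_0$ rounds, play the least-played arm of the current context, obtaining estimates $\bar u$ and $\bar\pi$. Fall back unless every arm was played and $\min_j\bar\pi_j>\epsilon$.

   Choose $\tilde u\in[0,1]^{\mathcal A}$ with $\|\tilde u-\bar u\|\le\epsilon$ that has the most tight sets. Then choose a distribution $\tilde\pi$ with $\|\tilde\pi-\bar\pi\|\le\epsilon$ that minimizes the size of $S_{\tilde u}(\tilde\pi,\rho)$. Compute $\tilde S_0,\tilde p_S,\tilde\Psi_S$ from $(\tilde u,\tilde\pi)$ as in Section 6.1.

2. *Plan.* Let $\underline{\mathrm{kl}}_a(v_a)=\min\{\mathrm{kl}(q,v_a):q\in[0,1],\ |q-\bar u_a|\le2\epsilon\}$. Say that $n\in\mathbb N^{\mathcal A}$ *certifies $S$ at level $h$* if
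$$\sum_an_a\,\underline{\mathrm{kl}}_a(v_a)\ge\log h\quad\text{for all }v\in[0,1]^{\mathcal A}\text{ with }D_v(\mathbf 1_S)\ge\sqrt\epsilon .$$
   Choose integer vectors $n$ and $n^S$ (for $\tilde p_S>0$) that minimize $\sum_S\tilde p_S\tilde\Psi_S(n^S)$. The constraints are that $T_0\le n_a\le n_a^S\le L$, that $n$ certifies $\tilde S_0$ at level $T$, and that $n^S$ certifies $S$ at level $\tau_1$. Fall back if there is no such choice.

3. *First test.* Run Test$(n)$, defined below.

4. *First control stage.* Run GLP with $w=\tilde u$ while $\tau>\tau_1$. Fall back if $I_t\not\subseteq\tilde S_0$.

5. *Second test.* When $\tau=\tau_1$, put $\tilde S_1=S_{\tilde u}(T\hat\pi_t,B)$. Fall back if $\tilde p_{\tilde S_1}=0$. Otherwise run Test$(n^{\tilde S_1})$.

6. *Second control stage.* Run GLP with $w=\tilde u$ to the end. Fall back if $\tau\ge H^2$ and $I_t\not\subseteq\tilde S_1$.

**Test$(n)$** lasts $H$ rounds. In each round, play an arm $a$ of the current context that has fewer than $n_a$ post-pilot plays. If there is none, play a pair of that context in $\tilde S_0$. At the end, fall back unless every arm has at least $n_a$ post-pilot rewards and the mean of the first $n_a$ is within $2\epsilon$ of $\bar u_a$.

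### 6.3 Regret of TSC

**Theorem 3.** Fix the costs, $\pi$, $\rho$ and $u\in(0,1)^{\mathcal A}$.

1) (Upper bound) For all rewards in $[0,1]$, $\limsup_{T\to\infty}R_{\rm TSC}(T,\rho T)/\log T\le\Theta$.

2) (Lower bound) For Bernoulli rewards, every consistent $\Gamma$ has $\liminf_{T\to\infty}R_\Gamma(T,\rho T)/\log T\ge\Theta_-$.

3) (Optimality) If $\Lambda$ has dimension $0$ or $d$, the lower bound holds with $\Theta$. In particular, TSC is asymptotically optimal on every single-budget Bernoulli instance.

***Sketch of Proof:*** A wrong set survives the first test with probability at most $1/T$, and the second with probability $O(1/\tau_1)$. Such mistakes therefore cost $O(1)$. Otherwise the regret is essentially the planned exploration, charged at hindsight prices.

For the lower bound we change measure conditionally on the contexts. When $\Lambda$ is full-dimensional, the first exploration must be complete by round $T/\log^2T$, before $G$ can be predicted. See Appendices C–E.

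The bound for TSC is asymptotic at each fixed instance, and we make no claim that its planning step is efficient.

## 7 Conclusion

Boundary budgets do not prevent logarithmic regret, whatever the number of constraints. With one budget, the optimal coefficient is the value of a two-stage exploration program, which is explicit for unit costs. For several budgets with $0<\dim\Lambda<d$, closing the possible gap between $\Theta_-$ and $\Theta$ remains open.

# Appendices

Below, $\beta$ and $\beta'$ denote positive constants that do not depend on $T$.

## A Proof of Lemma 2: Near Optimality of GLP

Let $N_t$ count the contexts in rounds $t,\dots,T$, and let $r_t=(N_t,b_t)$. Then $r_1=(N,B)$ and $r_{t+1}=r_t-A_{a_t}$. The *loss* in round $t$ is
$$\ell_t=V(r_t)-u_{a_t}-V(r_{t+1}).$$
Adding one unit of $a_t$ to a solution at $r_{t+1}$ shows that $\ell_t\ge0$, and (P2) gives $\ell_t\le\kappa^2$. By telescoping, $\widehat R=\mathbb E\sum_t\ell_t$ and $\sum_{s\ge t}\ell_s\le\tau$. If some optimal solution at $r_t$ has $x_{a_t}\ge1$, removing that unit shows that $\ell_t=0$.

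Let $\pi_{\min}=\min_j\pi_j$ and $\sigma=\zeta^{\nu+1}\pi_{\min}/(2K+2)$. Define
$$\mathcal G_t=\Big\{\min_j\hat\pi_{t,j}\ge\pi_{\min}/2,\quad|\tau\hat\pi_t-N_t|\le\sigma\tau,\quad\sigma\tau\ge1\Big\}.$$
Hoeffding's inequality, applied to $\hat\pi_t$ and $N_t$, gives $\mathbb P(\mathcal G_t^c)=O(e^{-\beta\min(t,\tau)})$. The constants depend only on $\pi$ and $A$. Choose $C_0$ so that $\kappa^2\sum_t\mathbb P(\mathcal G_t^c)\le C_0$ for all $T$.

**Lemma 3.** Suppose round $t$ uses GLP with any $w$, that $\mathcal G_t$ holds, and that $I_t$ is tight. Then $a_t\in I_t$, $\ell_t=0$, and some optimal solution $x'$ for $V(r_t)$ satisfies $x'\ge\sigma\tau\mathbf 1_{I_t}$.

*Proof.* On $\mathcal G_t$ we have $\theta_{i+1}\ge\sigma\tau\ge1$. Each context has a pair with $x_a\ge\theta_0$, and this pair lies in $I_t$. Hence $a_t\in I_t$.

Let $\check x$ be $x$ with its entries outside $I_t$ set to zero. At most $\nu$ entries change, each by at most $\theta_{i+1}$. Therefore
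$$|A\check x-r_t|\le\kappa\nu\theta_{i+1}+\sigma\tau\le2\kappa\nu\theta_{i+1}.$$
Since $I_t$ is tight, $\check x$ is optimal for $V(A\check x)$. By (P2), some optimal $x'$ at $r_t$ has $|x'-\check x|\le2\kappa^2\nu\theta_{i+1}=\theta_i/2$. Thus $x'_a\ge\theta_i/2\ge\sigma\tau\ge1$ on $I_t$, and $\ell_t=0$. ∎

If $w=u$, then $I_t$ is always tight, so $\widehat R\le C_0$. The oracle earns at least as much as GLP, so $U^*\ge\mathbb EV(N,B)-C_0$. This proves Lemma 2.

## B Proof of Theorem 1: Regret of UCB-GLP

By Hoeffding's inequality and a union bound over arms and sample sizes,
$$0\le\hat u_a(t)-u_a\le2\sqrt{\log T/C_a(t-1)}\quad\text{for all }a,t, \tag{3}$$
except with probability $2JK/T$. The total loss is at most $T$, so the exception contributes at most $2JK$.

Assume (3). The set $I_t$ is $\hat u(t)$-tight, and any $y\in Y_{\hat u(t)}[I_t]$ is also dual feasible for $u$. Hence
$$D(\mathbf 1_{I_t})\le\sum_{a\in I_t}(\hat u_a(t)-u_a).$$
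Put $L_0=4\nu^2\log T/\delta^2$. If every arm in $I_t$ has more than $L_0$ plays, the right side is below $\delta$, so $I_t$ is tight.

Let $\chi_{t,j}$ indicate that $I_t$ contains an arm of context $j$ with at most $L_0$ plays. Under (3), Lemma 3 gives
$$\ell_t\le\kappa^2\Big(\mathbf 1(\mathcal G_t^c)+\sum_j\chi_{t,j}\Big).$$
If $\chi_{t,j}=1$ and $X_t=j$, the agent plays an arm with at most $L_0$ earlier plays. So $\sum_t\chi_{t,j}\mathbf 1(X_t=j)\le K(L_0+1)$ on every sample path. Since $\chi_{t,j}$ is determined before $X_t$, we get $\mathbb E\sum_t\chi_{t,j}\le K(L_0+1)/\pi_j$. Summing over $j$ completes the proof. ∎

## C Fluctuations of the Context Counts

Let $\mu=\sqrt T\,e^{-\sqrt{\log T}}$. Let $\mathcal M$ be the event that $|N-T\pi|\le J\sqrt{T\log T}$ and
$$|(\alpha-\alpha')\cdot(N-T\pi)|\ge\mu$$
for all vertices $(\alpha,\lambda),(\alpha',\lambda')$ of $Y_0$ for which $\alpha-\alpha'$ is not a constant vector. Put $E_S=\mathcal M\cap\{S(N-T\pi)=S\}$.

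**Lemma 4.** For large $T$:

1) $\mathbb P(\mathcal M^c)=O(e^{-\sqrt{\log T}})$, and the events $E_S$, $S\in\mathcal S$, partition $\mathcal M$.

2) On $E_S$, we have $S_u(N',B)=S$ whenever $\sum_jN'_j=T$ and $|N'-N|\le T^{1/3}$. Moreover, $y\cdot r_1-V(r_1)$ is at least $\mu$ for dual vertices $y\notin Y[S]$, and is $O(\sqrt{T\log T})$ for $y\in Y_0$.

3) $\mathbb P(E_S\mid X_1,\dots,X_s)\to p_S$, uniformly over $0\le s\le T/\log^2T$ and over prefixes whose counts are within $J\sqrt{T/\log T}$ of $s\pi$.

*Proof.* Each linear form in the definition of $\mathcal M$ is a sum of $T$ i.i.d. bounded centered variables with positive variance. The Berry–Esseen and Hoeffding inequalities give the bound on $\mathbb P(\mathcal M^c)$.

The zero sets of these forms cut the hyperplane $\sum_jg_j=0$ into relatively open cones. On each cone $S(g)$ is constant, because constant differences $\alpha-\alpha'$ vanish on the hyperplane. Each cone has positive probability under $G$. This proves Part 1.

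On $E_S$, (1) shows that $Y[S]$ is the dual optimal set at $r_1$. A vertex outside $Y_0$ has $y\cdot r_1-V(r_1)\ge\beta T$. For $y\in Y_0$ and a vertex $y'$ of $Y[S]$,
$$y\cdot r_1-V(r_1)=(\alpha-\alpha')\cdot(N-T\pi).$$
This is $O(\sqrt{T\log T})$. If $y$ is a vertex outside $Y[S]$, it is positive and hence at least $\mu$. Replacing $N$ by $N'$ changes none of the signs, as $T^{1/3}=o(\mu)$. This proves Part 2.

Along any sequence of admissible prefixes, the conditional law of $(N-T\pi)/\sqrt T$ converges to that of $G$. The boundaries of the cones are null for $G$, and $\mu/\sqrt T\to0$. This proves Part 3. ∎

## D Proof of Theorem 3, Part 1: Regret of TSC

We read the post-pilot rewards of each arm from its own i.i.d. sequence. These sequences are independent of each other, of the pilot and of the contexts.

### D.1 Step 1: Accuracy of the Plan

Let $\mathcal E_0$ be the event that the pilot plays every arm, $\|\bar u-u\|\le\epsilon$ and $\|\bar\pi-\pi\|\le\epsilon$.

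**Lemma 5.** For large $T$, uniformly on $\mathcal E_0$, the vectors $\tilde u$ and $u$ have the same tight sets, $\tilde S_0=S_0$, and $\tilde p_S=(1+o(1))p_S$ for all $S$. The plan exists and satisfies
$$\sum_Sp_S\Psi_S(n^S)\le(\Theta+o(1))\log T .$$

*Proof.* *Structure.* The map $v\mapsto D_v(\mathbf 1_S)$ is Lipschitz, since the primal feasible set is bounded. As $\|\tilde u-u\|\le2\epsilon$, every $\tilde u$-tight set is tight. The vector $u$ was a candidate for $\tilde u$, so maximality makes the two families equal. Hence $S_{\tilde u}(\cdot)=S_u(\cdot)$.

By (1), $\tilde S_0\supseteq S_0$. Equality holds because $\pi$ was a candidate for $\tilde\pi$. So $Y_0$ is also the dual optimal set for $u$ at $(\tilde\pi,\rho)$. Applying (1) at that point shows that $(\tilde u,\tilde\pi)$ and $(u,\pi)$ define the same map $S(g)$. The two Gaussian laws have positive densities on the same hyperplane, and their total variation distance tends to zero. This gives the claim on $\tilde p_S$.

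*Prices.* The vertices of $Y_v[S]$ are the solutions $y_Q^v$ of $\Delta_a^v(y)=0$, $a\in Q$, where $Q$ ranges over bases of $A$ with $Q\cup S$ $v$-tight. The number $\Delta_a^v(y_Q^v)$ is linear in $v$, and vanishes exactly when $Q\cup\{a\}$ is $v$-tight. So $\tilde u$ and $u$ have the same bases and the same zeros, and the nonzero values converge. Thus $\tilde\Psi_S=(1+o(1))\Psi_S$ uniformly on $\mathbb R_+^{\mathcal A}$.

*A feasible plan.* Fix $\gamma>0$ and a feasible point $(\eta,(\eta^S))$ of (2). Put $n^S_a=L$ for arms in $S$, and
$$n^S_a=\max\{T_0,\lceil(1+\gamma)\eta^S_a\log T\rceil\}$$
for the other arms. Define $n$ in the same way from $S_0$ and $\eta$. Then $T_0\le n_a\le n_a^S\le L$ for large $T$.

Let $D_v(\mathbf 1_S)\ge\sqrt\epsilon$. If $|v_a-u_a|\ge4\epsilon$ for an arm $a\in S$, Pinsker's inequality gives $L\,\underline{\mathrm{kl}}_a(v_a)\ge2L\epsilon^2\ge\log T$. If some $v_a\in\{0,1\}$, then $\underline{\mathrm{kl}}_a(v_a)=\infty$.

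Otherwise, replace $v$ by $u$ on $S$. This changes $D_v(\mathbf 1_S)$ by $O(\epsilon)$, so the new vector lies in $\mathrm{Alt}(S)$. Hence $\sum_{a\notin S}\eta^S_a\mathrm{kl}(u_a,v_a)\ge1/2$. Writing $\mathrm{kl}$ as cross-entropy minus entropy shows that
$$\underline{\mathrm{kl}}_a(v_a)\ge(1-O(\epsilon))\,\mathrm{kl}(u_a,v_a)-O(\epsilon)$$
uniformly in $v_a$. It follows that
$$\sum_an_a^S\,\underline{\mathrm{kl}}_a(v_a)\ge(1+\gamma)\big(\tfrac12-o(1)\big)\log T\ge\log\tau_1 .$$
So $n^S$ certifies $S$ at level $\tau_1$. The same argument shows that $n$ certifies $S_0$ at level $T$.

The function $\Psi_S$ ignores the coordinates in $S$. This plan therefore has value at most $\big((1+\gamma)\sum_Sp_S\Psi_S(\eta^S)+o(1)\big)\log T$, and the minimizing plan is no worse. Take the infimum over $\gamma$ and the feasible point. ∎

### D.2 Step 2: The Typical Event

Let $\mathcal E$ be the intersection of $\mathcal E_0$, $\mathcal M$ and the following events:

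- (a) For every arm and every $s\ge T_0$, the mean of the first $s$ terms of its reward sequence is within $\epsilon$ of $u_a$.
- (b) Every context appears at least $KL$ times in each of the two test windows.
- (c) $\mathcal G_t$ holds whenever $\min(t,\tau)\ge H$.
- (d) $|T\hat\pi_t-N|\le T^{1/3}$ when $\tau=\tau_1$.

For (d), note that $T\hat\pi_t-N=\tau\hat\pi_t-N_t$. Hoeffding's inequality, Lemma 4 and $T_0\epsilon^2\ge(\log T)^{1/4}$ give
$$\mathbb P(\mathcal E^c)=O\big(e^{-\beta(\log T)^{1/4}}\big). \tag{4}$$

**Lemma 6.** For large $T$, on $\mathcal E\cap E_S$ the algorithm never falls back, and
$$\sum_t\ell_t\le\Psi_S(n^S)+O(T_0)+\kappa^2\sum_t\mathbf 1(\mathcal G_t^c).$$

*Proof.* For a dual vertex $y$, let $\Phi_t(y)=y\cdot r_t-V(r_t)\ge0$. Then
$$\Phi_{t+1}(y)-\Phi_t(y)=\ell_t-\Delta_{a_t}(y). \tag{5}$$
Let $\Delta_{\min}$ be the least positive value of $\Delta_a(y)$ over columns and dual vertices.

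Consider a control round with $\tau\ge H$ that is reached without a fallback. The set $I_t$ is $\tilde u$-tight, and hence tight by Lemma 5. By (c) and Lemma 3, the GLP move loses nothing, and
$$\Phi_t(y)=\Delta(y)\cdot x'\ge\sigma\tau\Delta_a(y)\quad\text{for all }a\in I_t. \tag{6}$$
There are only $T_0+2H$ pilot and test rounds. So (5) gives $\Phi_t(y)\le\Phi_1(y)+O(H)$ in such a round.

*No fallback.* By Lemmas 4 and 5, the plan exists, $\tilde S_1=S$ and $\tilde p_S>0$. Both tests succeed by $\mathcal E_0$, (a) and (b).

Stage 4 plays an arm $a$ only when $b_t\ge\sigma\tau_1c_a$, by Lemma 3. So every budget stays above $\beta\tau_1-O(H)$ through Stage 5, and all arms remain affordable.

In Stage 4, every vertex $y$ of $Y_0$ has $\Phi_t(y)=O(\sqrt{T\log T})<\sigma\tau\Delta_{\min}$. By (6), $\Delta_a(y)=0$ on $I_t$ for all these vertices, so $I_t\subseteq S_0$ by (P1). In Stage 6 with $\tau\ge H^2$, every vertex of $Y[S]$ has $\Phi_t(y)=O(H)<\sigma\tau\Delta_{\min}$. In the same way, $I_t\subseteq S$.

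*The loss.* Let $t_2$ be the first round of Stage 6, and let $y\notin Y[S]$ be a dual vertex. By Lemma 4, $\Phi_1(y)\ge\mu$. By (5) and (6), a Stage 4 round can decrease $\Phi_t(y)$ only when $\Phi_t(y)\ge\sigma\tau_1\Delta_{\min}$. Any round decreases it by at most a constant. Therefore
$$\Phi_{t_2}(y)\ge\min\{\mu,\sigma\tau_1\Delta_{\min}\}-O(H)>0 .$$
An optimal dual vertex $y^*$ at $r_{t_2}$ must thus lie in $Y[S]$, and $\Phi_1(y^*)=\Phi_{t_2}(y^*)=0$. Summing (5),
$$\sum_{t<t_2}\ell_t=\sum_{t<t_2}\Delta_{a_t}(y^*).$$
Plays in $S_0$ contribute zero, and the pilot contributes $O(T_0)$. Every other play fills a test quota, and arm $a$ has at most $n_a^S$ such plays. The sum is therefore at most $\Psi_S(n^S)+O(T_0)$. From round $t_2$ on, Lemma 3 gives $\ell_t\le\kappa^2\mathbf 1(\mathcal G_t^c)$. ∎

The plan depends only on the pilot. Conditioning on the pilot and using Part 3 of Lemma 4 with Lemmas 5 and 6, we obtain
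$$\mathbb E\Big[\mathbf 1(\mathcal E)\sum_t\ell_t\Big]\le(\Theta+o(1))\log T. \tag{7}$$

### D.3 Step 3: The Remaining Events

Let $\mathcal B_1$ be the event that Stage 4 is reached and $\tilde S_0$ is not tight. Let $\mathcal B_2$ be the event that Stage 6 is reached and $\tilde S_1$ is not tight.

The mean of $s$ i.i.d. variables in $[0,1]$ with expectation $u_a$ lies in a given closed interval with probability at most $\exp(-s\min_q\mathrm{kl}(q,u_a))$, where $q$ ranges over the interval [19, Theorem 1]. Given the pilot, the reward sequences therefore pass Test$(n)$ with probability at most $\exp(-\sum_an_a\underline{\mathrm{kl}}_a(u_a))$.

For large $T$ we have $\sqrt\epsilon\le\delta$. The certification inequality then applies to $v=u$ for every set that is not tight. Hence $\mathbb P(\mathcal B_1)\le1/T$. A union bound over the possible values of $\tilde S_1$ gives $\mathbb P(\mathcal B_2)=O(1/\tau_1)$.

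Subsets of tight sets are tight. By Lemma 3 and the checks in Stages 4 and 6, the loss before any fallback is always at most
$$O(H^2)+\kappa^2\sum_t\mathbf 1(\mathcal G_t^c)+T\,\mathbf 1(\mathcal B_1)+\tau_1\mathbf 1(\mathcal B_2).$$
A fallback occurs only on $\mathcal E^c$. By Theorem 1, the loss after it has conditional expectation $O(\log T)$, whatever budget remains. With (4),
$$\mathbb E\Big[\mathbf 1(\mathcal E^c)\sum_t\ell_t\Big]\le O(H^2)\,\mathbb P(\mathcal E^c)+O(1)=O(1).$$
Adding (7) proves Part 1. ∎

## E Proof of Theorem 3, Parts 2 and 3: Lower Bounds

Fix a consistent algorithm and Bernoulli rewards. By Lemmas 1 and 2, $\mathbb E_vD_v(z)\le T^{o(1)}$ for each $v\in(0,1)^{\mathcal A}$. By Lemma 2, it suffices to bound $\widehat R$ from below.

### E.1 Step 1: Two Auxiliary Lemmas

**Lemma 7.** Fix $v\in(0,1)^{\mathcal A}$ and $\omega>0$, and let $h=T^{\omega+o(1)}$. Let $E$ be an event determined by $X_1,\dots,X_s$ with $\liminf\mathbb P(E)>0$. Let $W\ge0$ be determined by the first $s$ rounds. Suppose that $\mathbb E_u[W\mid E]=o(h)$, and that $D_v(z)\ge\beta h$ on $E\cap\{W\le h\}$. Then
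$$\sum_a\mathbb E_u[C_a(s)\mid E]\,\mathrm{kl}(u_a,v_a)\ge(\omega-o(1))\log T .$$

*Proof.* Given $E$, the contexts have the same law under $u$ and $v$. By the chain rule, the left side is the divergence between the two conditional laws of the first $s$ rounds. By data processing, as in [17], it is at least
$$\mathrm{kl}(P_u,P_v)\ge P_u\log(1/P_v)-\log2,\qquad P_w=\mathbb P_w(W\le h\mid E).$$
Markov's inequality gives $P_u\to1$ and $P_v\le T^{-\omega+o(1)}$. ∎

**Lemma 8.** Let $S\in\mathcal S\cup\{S_0\}$. Suppose vectors $\eta_T\ge0$ satisfy $\liminf_T\sum_a\eta_{T,a}\mathrm{kl}(u_a,v_a)\ge1$ for each $v\in\mathrm{Alt}(S)$. Then, for each $\gamma>0$, we have $(1+\gamma)\eta_T+\gamma\mathbf 1\in\mathcal N(S)$ for all large $T$.

*Proof.* Otherwise, along a subsequence, some $v_T\in\mathrm{Alt}(S)$ violates the constraint. The term $\gamma\mathbf 1$ keeps $v_T$ in a compact subset of $(0,1)^{\mathcal A}$. Pass to limits $v_T\to v$ and $\eta_T\to\eta\in[0,\infty]^{\mathcal A}$.

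On $Z=\{a:v_a\ne u_a\}$ the entries $\eta_a$ are finite, and $\sum_{a\in Z}\eta_a\mathrm{kl}(u_a,v_a)\le1/(1+\gamma)$. For small $s>0$, the vector $v'=v+s(v-u)$ equals $u$ outside $Z$ and has $\sum_{a\in Z}\eta_a\mathrm{kl}(u_a,v'_a)<1$. By hypothesis $v'\notin\mathrm{Alt}(S)$, so there is $y'\in Y_{v'}[S]$.

Take $y^\circ\in Y[S]$ from (P1) and put $y=(y'+sy^\circ)/(1+s)$. Then $\Delta^v(y)$ is zero on $S$ and positive elsewhere. Since $v_T=v$ on $S$, we have $y\in Y_{v_T}[S]$ for large $T$. This contradicts $v_T\in\mathrm{Alt}(S)$. ∎

### E.2 Step 2: Exploration over the Whole Horizon

For $S\in\mathcal S$, let $\eta^S_T=\mathbb E_u[C(T)\mid E_S]/\log T$, with one entry per arm. On $E_S$ we have $D(z)=\Delta(y)\cdot z$ for every $y\in Y[S]$. By Lemma 4,
$$\widehat R\ge(1-o(1))\log T\sum_{S\in\mathcal S}p_S\Psi_S(\eta_T^S). \tag{8}$$

For a column set $S'$, write $W_{S'}=\sum_{a\notin S'}z_a$. If $v=u$ on $S'$, then $v\cdot z\le V(r_1)+W_{S'}$, and so
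$$D_v(z)\ge V_v(r_1)-V(r_1)-W_{S'}. \tag{9}$$

*Alternatives to $S_0$.* Let $v\in\mathrm{Alt}(S_0)$. Take a $u$-optimal solution $x^\circ$ at $r_0$ with support $S_0$. Then $V_v(r_0)-V(r_0)=D_v(x^\circ)>0$. By (P2), $V_v(r_1)-V(r_1)\ge2\beta T$ on $E_S$.

With $y^\circ\in Y_0$ from (P1),
$$\mathbb E_u[\Delta(y^\circ)\cdot z]=TV(r_0)-U_\Gamma\le\widehat R+\kappa\,\mathbb E|N-T\pi|.$$
Consequently,
$$\mathbb E_uW_{S_0}=O(\sqrt T). \tag{10}$$
By (9) and (10), Lemma 7 applies with $s=T$, $E=E_S$, $W=W_{S_0}$ and $h=\beta T$. It gives $\liminf_T\sum_a\eta^S_{T,a}\mathrm{kl}(u_a,v_a)\ge1$.

*Alternatives to $S$.* Let $v\in\mathrm{Alt}(S)$. On $E_S$, put $r'=r_1-\beta'\mu A\mathbf 1_S$, which is positive for large $T$. The function $y\cdot r'$ is constant on $Y[S]$. If $\beta'$ is small, it is strictly larger at all other dual vertices, by Part 2 of Lemma 4.

So $Y[S]$ is dual optimal at $r'$, and by (P1) an optimal $x'$ at $r'$ is supported in $S$. Then $x^*=x'+\beta'\mu\mathbf 1_S$ is optimal at $r_1$, and
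$$V_v(r_1)-V(r_1)=D_v(x^*)\ge\beta'\mu D_v(\mathbf 1_S)=:2h .$$
Here $h=T^{1/2+o(1)}$. By (P1), $W_S=O(D(z))$ on $E_S$, so $\mathbb E_u[W_S\mid E_S]\le T^{o(1)}$. Now (9) and Lemma 7 give $\liminf_T\sum_a2\eta^S_{T,a}\mathrm{kl}(u_a,v_a)\ge1$.

The sets $\mathcal N(\cdot)$ are closed under increasing coordinates. By Lemma 8, for large $T$ the vector $(1+\gamma)\eta_T^S+\gamma\mathbf 1$ lies in $\mathcal N(S_0)$, and twice this vector lies in $\mathcal N(S)$. Since $\Psi_S$ is sublinear,
$$\Theta_-\le(1+\gamma)\sum_Sp_S\Psi_S(\eta_T^S)+O(\gamma).$$
Combining this with (8) and letting $\gamma\to0$ proves Part 2.

### E.3 Step 3: Exploration That Cannot Be Postponed

On $Y_0$ we have $\alpha_j=\max_k(u_{j,k}-\lambda\cdot c_{j,k})$. So if $\dim\Lambda=0$, then $Y_0$ is a point, $\mathcal S=\{S_0\}$ and $\Theta_-=\Theta$.

Suppose $\dim\Lambda=d$. No price vanishes on all of $\Lambda$, so $S_0$ has no slack column. If $a,a'\in S_0$ share a context, then $\lambda\cdot(c_a-c_{a'})=u_a-u_{a'}$ on $\Lambda$. This forces $c_a=c_{a'}$ and $u_a=u_{a'}$.

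Let $v\in\mathrm{Alt}(S_0)$, and let $S'\subseteq S_0$ contain one pair per context. Every column of $S_0$ duplicates a column of $S'$, with the same value of $v$. Hence $S'$ is not $v$-tight.

Let $t_1=\lfloor T/\log^2T\rfloor$. Let $E$ be the event that the first $t_1$ context counts are within $J\sqrt{T/\log T}$ of $t_1\pi$, so that $\mathbb P(E)\to1$. Let $W$ count the plays outside $S_0$ up to round $t_1$, and put $h=\pi_{\min}t_1/4$. By (10), $\mathbb E_u[W\mid E]=o(h)$.

On $E\cap\{W\le h\}$, each context has a pair in $S_0$ played at least $h/(K+1)$ times. These pairs form a set $S'$ as above, so
$$D_v(z)\ge\frac{h}{K+1}D_v(\mathbf 1_{S'})\ge\beta h .$$
Put $\eta_T=\mathbb E_u[C(t_1)\mid E]/\log T$. Lemma 7 with $\omega=1$, followed by Lemma 8, gives $(1+\gamma)\eta_T+\gamma\mathbf 1\in\mathcal N(S_0)$ for large $T$.

Later contexts are independent of the first $t_1$ rounds. By Part 3 of Lemma 4,
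$$\mathbb E_u[C_a(T)\mathbf 1(E_S)]\ge\mathbb E_u[C_a(t_1)\mathbf 1(E)\mathbf 1(E_S)]\ge(p_S-o(1))\,\mathbb E_u[C_a(t_1)\mathbf 1(E)].$$
Thus $(1+\gamma)\eta_T^S\ge\eta_T$ for large $T$. The vectors
$$\eta=(1+\gamma)\eta_T+\gamma\mathbf 1,\qquad\eta^S=(1+\gamma)^2\eta_T^S+\gamma\mathbf 1$$
are therefore feasible in (2). So $\Theta\le(1+\gamma)^2\sum_Sp_S\Psi_S(\eta_T^S)+O(\gamma)$. Combining this with (8) and letting $\gamma\to0$ proves Part 3. ∎

## F Proof of Theorem 2: The Constant for Unit Costs

By Theorem 3, it remains to evaluate (2). An optimal dual solution has $\alpha_j=(u_j^*-\lambda)^+$, where $\lambda$ minimizes $\rho\lambda+\sum_j\pi_j(u_j^*-\lambda)^+$. Hence $\Lambda=\{u_m^*\}$ if $q_{m-1}<\rho<q_m$, and $\Lambda=[u_{m+1}^*,u_m^*]$ if $\rho=q_m$.

At $\lambda=u_m^*$ we have $\Delta_a(y)=\Delta^{(m)}_a$ on the arms. The columns with $\Delta_a(y)=0$ are
$$S^{(m)}=\{(j,k_j^*):j\le m\}\cup\{(j,0):j\ge m\}.$$
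They determine $y$, so $\Psi_{S^{(m)}}(\eta)=\Delta^{(m)}\cdot\eta$.

Let $S$ be $S^{(m)}$ or $S^{(m)}\setminus\{(m,0)\}$, and let $v=u$ on $S$. Any $y\in Y_v[S]$ has $\alpha_j+\lambda=u_j^*$ for $j\le m$, has $\alpha_j=0$ for $j>m$, and has $\lambda\le u_m^*$. So $v$-tightness of $S$ implies $v_{j,k}\le u^*_{\min(j,m)}$ for all arms. The converse follows by taking $\lambda=u_m^*$.

Thus every alternative pushes some arm above its threshold $u^*_{\min(j,m)}$, and pushing a single arm outside $S$ above its threshold gives an alternative. Hence
$$\mathcal N(S)=\{\eta:\eta\ge\eta^{(m)}\}.$$

*Non-boundary cases.* Here $S_0=S^{(m)}$ and $\mathcal S=\{S_0\}$, so $\Theta=\Theta_m$.

*Boundary cases.* Here $S_0=S^{(m)}\setminus\{(m,0)\}$, and $\alpha\cdot g=\sum_{j\le m}(u_j^*-\lambda)g_j$ on $Y_0$. Hence $S(G)$ is $S^{(m)}$ or $S^{(m+1)}$ according to whether $\sum_{j\le m}G_j$ is positive or negative. Each case has probability $1/2$. The least feasible vectors in (2) are
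$$\eta=\eta^{S^{(m)}}=\eta^{(m)},\qquad\eta^{S^{(m+1)}}=\max\{\eta^{(m)},\tfrac12\eta^{(m+1)}\}.$$
Substituting them into (2) gives the stated formula. ∎
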